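# Limits of the convergence guarantees for ridge estimation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiao and Polonik extract the ridges of a kernel density estimator by subspace constrained ascent of a ridgeness function. Their guarantee covers a tube around the ridge and requires $nh^{d+8}/\log n\to\infty$. We show that this order is optimal, including the logarithm. For smaller bandwidths the tube collapses, and we find its width with the exact constant. For the continuous flow and for small step sizes, failure outside a tube of this order is typical. At the recommended bandwidth $h\asymp n^{-1/(d+8)}$, a path started at a given point near a sloping part of the ridge moves only $O_P(h)$, although the function it climbs has no critical point there. The results hold in all dimensions, for smooth compactly supported kernels.

## 1 Introduction

A ridge of a density on $\mathbb R^d$ is a $k$-dimensional set on which the density is maximal in its $d-k$ most concave directions (Eberly, 1996). Ridges are a standard model for filamentary structure in point clouds. For the statistical theory of their kernel estimators, see Genovese et al. (2014), Chen et al. (2015) and Qiao and Polonik (2016).

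An estimated ridge has to be found by iteration. The usual method is the Subspace Constrained Mean Shift (SCMS) algorithm of Ozertem and Erdogmus (2011), whose local convergence is analyzed by Zhang and Chen (2023). Qiao and Polonik (2021), cited below as QP, showed that SCMS can miss part of the ridge, and Qiao (2026) identified the set that it does find. QP proposed two algorithms that climb a ridgeness function instead of the density, and proved that they recover the whole ridge from a surrounding tube. Chen (2022) studies a related gradient method for general systems of equations.

These works give sufficient conditions. For sample size $n$ and bandwidth $h$, QP assume $nh^{d+8}/\log n\to\infty$ for the flow of their first algorithm, and $nh^{d+12}/\log n\to\infty$ for the discrete versions. The bandwidth they recommend, which is optimal for the Hessian, has order $n^{-1/(d+8)}$ and violates both conditions. One might suspect an artifact of the proofs, because the estimated ridge is already regular when $nh^{d+6}/\log n\to\infty$.

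We show that the exponent $d+8$ is intrinsic. Put
$$r_n=\big(nh^{d+8}/\log n\big)^{1/2}.$$

* The largest tube on which the first algorithm always reaches the ridge has width of order $\min(1,r_n)$. We find the constant when $r_n\to0$ (Theorem 1).
* If $r_n\to0$ and the steps are small, a path from a given point farther out than a multiple of $r_n$ is very unlikely to reach the ridge, except possibly near critical points of the density (Theorem 2).
* At the recommended bandwidth and with small steps, both algorithms essentially return their starting point (Theorem 3).

We know of no earlier lower bound of this kind for a ridge finding algorithm.

Several ingredients are borrowed. The role of the Hessian error on sloping ridges is known from Qiao and Polonik (2016) and Qiao (2023). Poissonization combined with a Gaussian-type rate function is the usual route to exact constants, as in Deheuvels and Mason (1992). The counting of chains of cubes is the Peierls argument of percolation theory (Grimmett, 1999). It is also known that fine oscillations can pin a gradient flow (Abeyaratne et al., 1996) and that large steps can overcome them (Kong and Tao, 2020). In those works the traps are local optima, whereas here they are created by the projection alone.

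Section 2 recalls the algorithms and Section 3 states the main results. Section 4 develops the framework behind them, and Section 5 discusses their scope. Appendix A gives an example and evaluates the constant in the plane. Appendix B contains the proofs.

## 2 Extraction of ridges

### 2.1 Definition

Fix $1\le k\le d-1$ and let $Q=[0,1]^d$. For a symmetric matrix $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $V_i$, put $\Pi(M)=\sum_{j>k}V_jV_j^\top$. Call $M$ *gapped* if $\lambda_k>\lambda_{k+1}$. On gapped matrices $\Pi$ is smooth, with
$$\Pi'(M)[E]=\sum_{i\le k<j}\frac{V_i^\top EV_j}{\lambda_j-\lambda_i}\,\big(V_iV_j^\top+V_jV_i^\top\big).\tag{2.1}$$
For other matrices, ties are broken by a fixed Borel rule. Let $\omega(M,g)$ be the minimum of $\|\Pi(M)g\|$ over all ways of breaking ties. The function $\omega$ is lower semicontinuous.

For a density $f$, let $\lambda_i^f$ be the eigenvalues of $\nabla^2f$, and write
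$$\Pi^f=\Pi(\nabla^2f),\qquad \xi=\Pi^f\nabla f,\qquad \zeta=\nabla f-\xi,\qquad \rho=\|\xi\|,\qquad J=\nabla\xi .$$
The *ridgeness function* is $\eta=-\rho^2/2$, and the *ridge* is
$$\mathcal R=\{x\in Q:\ \xi(x)=0,\ \lambda^f_{k+1}(x)<0\}.$$
A hat denotes the same object for $\hat f(x)=(nh^d)^{-1}\sum_{i}K((x-X_i)/h)$, where $X_1,\dots,X_n$ are iid from $f$. The tubes used by QP are
$$\hat S_\epsilon=\{x\in Q:\ \hat\eta(x)\ge-\epsilon,\ \lambda_{k+1}^{\hat f}(x)<0\}.$$

### 2.2 Algorithms

Let $L$ be a second kernel, $L_\tau=\tau^{-d}L(\cdot/\tau)$, and let $L_0$ be the point mass at $0$. Put
$$\varphi=L_\tau*\hat\eta,\qquad \xi^\varphi=\Pi(\nabla^2\varphi)\nabla\varphi .$$
Algorithm 1 of QP is the case $\tau=0$, and Algorithm 2 is the case $\tau>0$.

The *run* from $x$ with step size $a>0$ is the sequence $y_0=x$, $y_{j+1}=y_j+a\,\xi^\varphi(y_j)$. The run with $a=0$ is the integral curve of $\xi^\varphi$ from $x$. A run ends if it leaves $Q$, or comes within distance $\tau$ of a point where $\nabla^2\hat f$ is not gapped. For $a=0$ it also ends where $\nabla^2\varphi$ is not gapped.

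### 2.3 The algorithms might stall away from the ridge

Call $x\in Q$ a *spurious fixed point* if $\xi^{\hat\eta}(x)=0$ and $\lambda^{\hat f}_{k+1}(x)<0$, but $x\notin\hat{\mathcal R}$. Define
$$\hat\epsilon_n=\inf\{-\hat\eta(x):\ x\text{ is a spurious fixed point}\}.$$
QP (Section 3.2.1) prove that, for all $\epsilon$ up to some $\epsilon_0$, the limits of the flow started on $\partial\hat S_\epsilon$ form exactly $\hat{\mathcal R}$. They do not quantify $\epsilon_0$. For no step size can such a guarantee extend beyond $\hat\epsilon_n$.

The source of the difficulty is that $\nabla^2\hat\eta$ contains fourth derivatives of $\hat f$, multiplied by $\hat\xi$. At distance $r$ from the ridge, the largest fluctuations of this term have order $r/r_n$. When this is of order one, they can turn the trailing eigenspace orthogonal to $\nabla\hat\eta$.

### 2.4 Notation

* $\sigma=(nh^{d+8})^{-1/2}$, so that $1/r_n=\sigma\sqrt{\log n}$.
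* $\mathcal B(x,R)$ is a closed ball, $\mathcal B_R=\mathcal B(0,R)$, and $\|\cdot\|_{j,R}$ is the $C^j$ norm on $\mathcal B_R$.
* $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.
* For $v$ in the range of $\Pi^f(x)$, with $(\lambda_i,V_i)$ the eigenpairs of $\nabla^2f(x)$,
$$g_{x,v}=-J(x)^\top v,\qquad D_{x,v}=\sum_{i\le k<j}\frac{\langle\nabla f(x),V_i\rangle\langle v,V_j\rangle}{\lambda_i-\lambda_j}\,\partial_{V_i}\partial_{V_j}.$$

For each $(x,v)$, the operator $D_{x,v}$ has constant coefficients. By (2.1), $D_{x,v}w=-v^\top\Pi'(\nabla^2f(x))[\nabla^2w]\,\nabla f(x)$, so it depends continuously on $(x,v)$. It is nonzero exactly when $v\neq0$ and $\zeta(x)\ne0$.

## 3 Main results

### 3.1 Assumptions and first consequences

The following are assumed throughout.

**(A1)** $f>0$ on $\mathbb R^d$, and its partial derivatives up to order four are bounded and continuous.

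**(A2)** $\nabla^2f$ is gapped on $Q$, $\lambda^f_{k+1}\neq0$ at the zeros of $\xi$ in $Q$, and $\mathcal R\subset(0,1)^d$.

**(A3)** $J$ has rank $d-k$ on $\mathcal R$.

**(A4)** $\nabla f(p)\ne0$ for some $p\in\mathcal R$.

**(K)** $K$ and $L$ are spherically symmetric $C^\infty$ probability densities with support $\mathcal B_1$.

**(H)** $h\to0$, $nh^{d+6}/\log n\to\infty$ (equivalently $h/r_n\to0$), and $\tau/h\to\theta\in[0,\infty)$.

*Discussion of the assumptions.* (A1)–(A3) are the assumptions of QP on $f$. They make $\mathcal R$ a compact $C^2$ manifold without boundary. Appendix A.1 gives densities satisfying (A1)–(A4) for all $d$ and $k$.

In the plane, (A4) holds whenever $\mathcal R\neq\emptyset$. Otherwise the tangent of a closed ridge curve would be a null vector of $\nabla^2f$, hence parallel to $V_1$. The tangent of a simple closed curve makes a full turn, which a line field continuous on $Q$ cannot do.

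Differentiating $\xi=\Pi^f\xi$ shows that $J$ and $\Pi^f$ have the same range on $\mathcal R$. There we also have $\nabla^2\eta=-J^\top J$. Thus, for $p\in\mathcal R$ and $v\ne0$ in this range, $\nabla^2\eta(p)$ is gapped and $\Pi(\nabla^2\eta(p))g_{p,v}=g_{p,v}\neq0$.

We can therefore fix $U=\{x:d(x,\mathcal R)<\delta_0\}$, with $\bar U\subset(0,1)^d$, such that $\lambda^f_{k+1}<0$ and $\rho\asymp d(\cdot,\mathcal R)$ on $\bar U$, and
$$\nabla^2\eta(x)\text{ is gapped and }\Pi(\nabla^2\eta(x))\,g_{x,v}\ne0\quad\text{for all }(x,v)\in\mathcal N.\tag{3.1}$$
Here $\mathcal N$ is the compact set of pairs with $x\in\bar U$ and $v$ a unit vector in the range of $\Pi^f(x)$. Let $\mathcal N_0$ be its part with $x\in\mathcal R$. Write $U(t)=\{x\in U:\rho(x)\le t\}$, and fix $\rho_0\in(0,1)$ such that $U(5\rho_0)$ lies within $\delta_0/2$ of $\mathcal R$.

### 3.2 The size of the convergence region

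The constant is the least cost of a fluctuation that stops the algorithm:
$$I_*=\inf\Big\{\frac{\|\mu\|_2^2}{f(p)}:\ (p,v)\in\mathcal N_0,\ \mu\in L^2(\mathbb R^d),\ \ \omega\big(\nabla^2\eta(p)+\nabla^2D_{p,v}(K*\mu)(0),\,g_{p,v}\big)=0\Big\}.$$
A closed form for $d=2$ is given in (A.1).

**Theorem 1.** *Consider Algorithm 1.*

*(i) For every $B>0$ there are $c,a_0>0$ such that, for large $n$ and with probability at least $1-n^{-B}$, all runs with $0\le a\le a_0$ started in $\hat S_{c\min(1,r_n^2)}$ converge to points of $\hat{\mathcal R}$. In particular, $\hat\epsilon_n\ge c\min(1,r_n^2)$.*

*(ii) We have $0<I_*<\infty$. If $r_n\to0$, then $\hat\epsilon_n/\epsilon_n^*\to1$ in probability, where*
$$\epsilon_n^*=\frac{I_*\,nh^{d+8}}{4\log\big(r_n^{d-k}h^{-d}\big)}\asymp r_n^2 .$$
*Moreover, for every $\gamma\in(0,1)$ there is $a_0>0$ such that, with probability tending to one, all runs with $0<a\le a_0$ started in $\hat S_{(1-\gamma)\epsilon^*_n}$ converge to points of $\hat{\mathcal R}$.*

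*(iii) If the projection is omitted, so that $\nabla\hat\eta$ replaces $\xi^{\hat\eta}$, then the convergence in (i) holds on $\hat S_c$ for a constant $c>0$.*

**Remark.** The convergence region stays bounded below in probability if and only if $\liminf nh^{d+8}/\log n>0$. So the condition of QP can be weakened from divergence to a positive lower bound, and no further. Part (iii) is a version of the gradient descent result of Chen (2022). It is included to show that the collapse is caused by the projection, and not by local maxima of $\hat\eta$.

### 3.3 Typical starting points

A spurious fixed point need not attract anything, so Theorem 1 leaves open whether most runs succeed. With small steps they do not. For $\delta>0$, let $\hat{\mathcal R}_\delta=\{y\in\hat{\mathcal R}:\|\nabla f(y)\|\ge\delta\}$.

**Theorem 2.** *Suppose that $r_n\to0$ and $nh^{d+6}\ge n^\gamma$ for some $\gamma>0$. For all $\delta,B>0$ there are $c,C>0$ such that the following hold for large $n$, for Algorithm 1 with any given step size $0\le a\le ch/r_n$.*

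*(i) For each $x\in Q$ with $d(x,\mathcal R)\ge Cr_n$, the probability that the run from $x$ converges to a point of $\hat{\mathcal R}_\delta$ is at most $n^{-B}$.*

*(ii) Let $\delta<\max_{\mathcal R}\|\nabla f\|$. With probability at least $1-n^{-B}$, the proportion of data points whose runs converge to points of $\hat{\mathcal R}_\delta$ lies between $cr_n^{d-k}$ and $Cr_n^{d-k}$.*

If $f$ has no critical point on $\mathcal R$, as in Appendix A.1, then $\hat{\mathcal R}_\delta$ can be replaced by $\hat{\mathcal R}$. For $h\asymp n^{-1/(d+8)}$, the proportion in (ii) has order $(\log n)^{-(d-k)/2}$. Near that bandwidth we can also say where the other runs stop.

**Theorem 3.** *Suppose that $\liminf nh^{d+8}>0$ and $nh^{d+8}=o(\log n)$. There is $c>0$ such that the following holds for both algorithms and for step sizes $0\le a\le h$. For every fixed $x\in U(c)\setminus\mathcal R$ with $\zeta(x)\neq0$, there is $C_x$ such that the entire run from $x$ has diameter*
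$$O_P\big(h\exp(C_x\,nh^{d+8})\big)=O_P\big(h^{1-o(1)}\big).$$
*For $h\asymp n^{-1/(d+8)}$, the diameter is $O_P(h)$.*

**Remark.** The condition $\zeta(x)\ne0$ holds near every ridge point that is not critical for $f$. QP bound the discretization error by a power of $a$ with exponent below one. Making that bound as small as the bias $h^2$ requires $a=o(h^2)$, which both theorems cover.

Some restriction on the step size is necessary, because long steps jump over the traps.

**Proposition 4.** *There are $a_0,C>0$ such that, for fixed $a\in(0,a_0]$ and $x\in U(\rho_0)$ and for large $n$, the run of Algorithm 1 from $x$ fails to converge to a point of $\hat{\mathcal R}$ with probability at most $C\rho(x)^2/(a\,nh^{d+8})+1/n$.*

Hence, when $1\ll nh^{d+8}\ll\log n$, Euler's method with a fixed step reaches the ridge, while the flow it approximates barely moves.

## 4 The mathematical framework for trapping

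### 4.1 The noise in the ridgeness function

We replace the sample by a Poisson process of intensity $nf$, keeping the factor $1/n$ in $\hat f$. All our events depend only on the points in $Q'=[-1,2]^d$, and $p'=\int_{Q'}f<1$. For $n'\in\{n-1,n\}$, the restriction of $n'$ iid points to $Q'$ has density
$$\frac{\mathbb P\{\mathrm{Poi}(n(1-p'))=n'-N\}}{\mathbb P\{\mathrm{Poi}(n)=n'\}}\le C$$
with respect to the Poisson law, at a configuration of $N$ points. So upper bounds on probabilities transfer, up to a constant. We also allow one additional deterministic point, which will cover runs started at a data point.

Write $\hat f=f+b_n+W$, with $W$ centered and $b_n$ deterministic. By (A1), (K) and (H), we have $\|b_n\|_{C^2}=O(h^2)$ and $\|b_n\|_{C^4}+h\|b_n\|_{C^5}\to0$ on $Q$. For the fifth derivatives, put four derivatives on $f$ and use $\int\nabla K=0$.

Let $W^A$ be the centered contribution of the points in a set $A$. Put $W_x^A(u)=h^{-4}W^A(x+hu)$ and $W_x=W_x^{\mathbb R^d}$.

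**Lemma 5.** *The following hold uniformly in $x\in Q$ and $A$, for large $n$.*

*(i) For every $B$ there is $C$ such that the event*
$$\Omega_n=\Big\{\max_{j\le5}\,\sup_Q h^{j-4}\|\nabla^jW\|\le C/r_n\Big\}$$
*has probability at least $1-n^{-B}$.*

*(ii) $\mathbb E\|W^A_x\|_{5,R}^2\le C_R\sigma^2$.*

*(iii) Fix $\mu\in C_c^\infty(\mathbb R^d)$ and $\kappa>0$. If $t\ge h$ and $A\supset x+h\operatorname{supp}\mu$, then*
$$-\log\mathbb P\big\{\|tW_x^A-K*\mu\|_{5,R}\le\kappa\big\}\le\frac{(1+o(1))\,\|\mu\|_2^2/(2f(x)t^2\sigma^2)+\log2}{1-C_Rt^2\sigma^2/\kappa^2},$$
*provided the denominator is positive. The constant $C_R$ does not depend on $\mu$.*

**Lemma 6.** *On $\Omega_n$ and uniformly on $Q$, we have $\nabla^2\hat f-\nabla^2f=o(h)$, $\hat\xi-\xi=o(h)$ and $\hat J-J=o(1)$. Moreover, for fixed $R$ and uniformly in $x\in U$,*
$$\big\|\nabla^2\varphi(x+h\,\cdot)-\nabla^2\eta(x)-\nabla^2D_{x,\xi(x)}(L_{\tau/h}*W_x)\big\|_{1,R}=o(1),\tag{4.1}$$
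$$\big\|\nabla\varphi(x+h\,\cdot)-g_{x,\xi(x)}\big\|_{0,R}=o(\rho(x))+O(h).\tag{4.2}$$
*On $U$ we also have $\|\nabla^2\varphi\|\le C(1+\rho/r_n)$, and $\tilde\rho:=\sqrt{-2\varphi}$ satisfies $\tilde\rho=\rho+O(h)$.*

### 4.2 Traps

The points that a run has not yet seen lie at least $h+\tau$ ahead of it. The next lemma shows that they can still shape the field immediately in front of it in any way.

**Lemma 7.** *Let $D\ne0$ be a differential operator with constant coefficients, let $e$ be a unit vector, and let $z\in C_c^\infty(\{u\cdot e>0\})$. Then $z$ is a limit, locally uniformly with all derivatives, of functions $D(L_\theta*K*\mu)$ with $\mu\in C_c^\infty(\{u\cdot e>1+\theta\})$. In particular, every Taylor polynomial at $0$ is attained by some $D(K*\mu)$ with $\mu\in C_c^\infty(\mathbb R^d)$.*

There is a shape that captures the run, and it survives small perturbations.

**Lemma 8.** *Let $H$ be gapped and $\Pi(H)g\ne0$. There are $z\in C_c^\infty(\{u\cdot g>0\})$ and $R,\kappa,\alpha_0>0$ with the following property. Suppose that a symmetric matrix field $M$ and a vector field $G$ satisfy*
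$$\|M-H-\nabla^2z\|_{1,R}\le\kappa,\qquad\|G-g\|_{1,R}\le\kappa .$$
*Then the integral curve of $\Pi(M)G$ from the origin, and its Euler sequence with any step $\alpha\le\alpha_0$, stay in $\mathcal B_R$ and converge.*

### 4.3 The distance traveled before trapping

Define the shell $\mathcal S(r,\delta)=\{y\in U:\ r/2\le\rho(y)\le2r,\ \|\zeta(y)\|\ge\delta\}$. Theorems 2 and 3 rest on the following bound.

**Proposition 9.** *There is $c_0\in(0,\rho_0]$, and for every $\delta>0$ there is $C$, such that the following holds for both algorithms. Let $r=r(n)$ and $a=a(n)$ satisfy*
$$r\le c_0,\qquad r\sigma\le c_0,\qquad r/h\to\infty,\qquad 0\le a\le c_0h/r .$$
*Fix $B>0$. For large $n$, all $x,x'\in Q$ and all $m\ge1$, the probability that the run from $x$ has a piece which begins in $\mathcal B(x',h)$, lies in $\mathcal S(r,\delta)$ and has diameter at least $mh$ is at most*
$$C\exp\big(-m\,e^{-C/(r\sigma)^2}\big)+n^{-B}.$$

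## 5 Discussion

Our results do not contradict those of QP, and they concern the algorithms rather than the estimator $\hat{\mathcal R}$. Data points inside the shrinking tube still reach the ridge. Theorem 1(iii) suggests a simple remedy for the others, which is to omit the projection.

The statements are asymptotic, and the constant $C_x$ in Theorem 3 may be large. Compact support of $K$ supplies the independence used in the proofs, so the Gaussian kernel is not covered. We have not determined the best constant in Theorem 2, the behavior near critical points of $f$ (where $D_{x,v}$ vanishes), or the step size at which trapping ceases.

## Appendix A. An example and a formula

### A.1 Ridges without critical points

Put the origin at the center of $Q$. Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$, and let $P$ be the projection onto $x''$. Choose a polynomial $\psi$ with
$$\partial_1\psi=\Phi:=\tfrac13x_{k+1}^3+x_{k+1}\big(\|x'\|^2-\tfrac1{16}\big)+\tfrac12\sum_{j>k+1}x_j^2,$$
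and let $f_\beta=\beta^{-2}x_1-\frac12\|x''\|^2+\beta\psi$. Its Hessian is $-P+\beta\nabla^2\psi$. By (2.1), $\beta P\xi\to-P\nabla\Phi$ in $C^1(Q)$ as $\beta\to0$.

The limit vanishes exactly on the $k$-sphere where $\|x'\|^2+x_{k+1}^2=1/16$ and $x_j=0$ for $j>k+1$. Its derivative has rank $d-k$ there. Since $P$ is injective on the range of $\Pi^{f_\beta}$, conditions (A2)–(A4) hold for small $\beta$. Also $f_\beta$ has no critical point in $Q$. A suitable increasing affine function of $f_\beta$ extends from $Q$ to a density satisfying (A1).

### A.2 The constant in the plane

Let $d=2$, and let $\alpha$ be the angle between the ridge and $\nabla f$. Then
$$I_*=\frac{32}{\|\Delta^2K\|_2^2}\,\min_{\mathcal R\cap\{\nabla f\neq0\}}\frac{\|J\|^4(\lambda^f_1-\lambda^f_2)^2\,\big(1-\frac23\sin^22\alpha\big)}{f\,\|\nabla f\|^2}.\tag{A.1}$$

To see this, use the basis $V_1,V_2$, in which $D_{p,v}=\pm b\,\partial_1\partial_2$ with $b=\|\nabla f\|/(\lambda_1^f-\lambda_2^f)$. If $\nu$ is the unit normal of the ridge, then $\nabla^2\eta=-\|J\|^2\nu\nu^\top$, and $g_{p,v}$ is parallel to $\nu$. Put $E=\nabla^2D_{p,v}(K*\mu)(0)$. The constraint in $I_*$ says that $\nu$ is a leading eigenvector of $\nabla^2\eta+E$, that is,
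$$(E_{11}-E_{22},\,2E_{12})=-s\,(\cos2\alpha,\sin2\alpha)\quad\text{for some }s\ge\|J\|^2 .$$
The two entries on the left are linear functionals of $\mu$. In polar coordinates $(\varrho,\phi)$, the symbols applied to $K$ are $\pm\frac b4\varrho^4\sin4\phi$ and $\pm\frac b2\varrho^4\sin^22\phi$. By Plancherel's theorem the functionals are orthogonal, with squared norms $b^2\|\Delta^2K\|_2^2/32$ and $3b^2\|\Delta^2K\|_2^2/32$. Minimizing $\|\mu\|_2^2$ gives (A.1).

## Appendix B. Proofs

Throughout, $n$ is large, and the exponent $B$ in $\Omega_n$ is taken as large as needed.

**Proof of Lemma 5.** Every derivative of $W_x^A$ at a point is a compensated Poisson sum, with variance $O(\sigma^2)$ and jumps $O(1/(nh^{d+4}))=O(\sigma^2h^4)$. Sobolev's inequality gives (ii).

Let $Z$ be a fixed linear combination of such derivatives. Since $h^4/r_n\to0$, Bernstein's inequality gives
$$\mathbb P(Z>s)\le\exp\Big(-\frac{s^2}{2\operatorname{Var}Z+o(\sigma^2)}\Big)\qquad\text{for }0<s=O(1/r_n).\tag{B.1}$$
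Apply this on a grid of mesh $n^{-2}$. Except with exponentially small probability, the process has at most $2n$ points. The functions in (i) then have Lipschitz constants $O(h^{-d-5})=O(n)$, and (i) follows.

For (iii), let $\tilde{\mathbb P}$ be the Poisson law with intensity $nf(y)+nh^4t^{-1}\mu((y-x)/h)$. The relative change of intensity tends to zero, so
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=(1+o(1))\,\frac{\|\mu\|_2^2}{2f(x)t^2\sigma^2}.$$
Under $\tilde{\mathbb P}$, the field $tW_x^A-K*\mu$ is centered. As in (ii), the event $E$ in (iii) therefore has $\tilde{\mathbb P}(E)\ge1-C_Rt^2\sigma^2/\kappa^2$. Now use the entropy inequality $\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\ge-\tilde{\mathbb P}(E)\log\mathbb P(E)-\log2$. ∎

**Proof of Lemma 6.** Put $Z=(\nabla f,\nabla^2f)$, and define $\hat Z$ likewise. On $\Omega_n$, since $h/r_n\to0$,
$$\hat Z-Z=o(h),\qquad\nabla\hat Z-\nabla Z=o(1),$$
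$$\nabla^2\hat Z-\nabla^2Z=(0,\nabla^4W)+o(1),\qquad h\nabla^3\hat Z=(0,h\nabla^5W)+o(1).$$
Both $\nabla^2\hat Z$ and $h\nabla^3\hat Z$ are $o(1/h)$. The first line gives the claims on $\nabla^2\hat f$, $\hat\xi$ and $\hat J$.

We have $\hat\eta=\Psi(\hat Z)$, where $\Psi(g,H)=-\frac12g^\top\Pi(H)g$ is smooth near $Z(Q)$. By the chain rule,
$$\nabla^2\hat\eta=\Psi''(\hat Z)[\nabla\hat Z,\nabla\hat Z]+\Psi'(\hat Z)\nabla^2\hat Z,\qquad h\nabla^3\hat\eta=\Psi'(\hat Z)\,h\nabla^3\hat Z+o(1).$$
At $x+hu$ we may replace $\Psi'(\hat Z)$ by $\Psi'(Z(x))$, at a cost of $O(h)\,o(1/h)$. By (2.1), $\Psi'(Z(x))(0,\nabla^2w)=D_{x,\xi(x)}w$. This proves (4.1) for $\tau=0$, and (4.2) follows from $\nabla\hat\eta=-\hat J^\top\hat\xi$.

For $\tau>0$, use these estimates with radius $R+\theta+1$ and convolve with $L_{\tau/h}$. The bound on $\nabla^2\varphi$ follows from (4.1). Finally, $\tilde\rho(x)^2$ is an average of $\hat\rho^2$ over $\mathcal B(x,\tau)$, where $\hat\rho=\rho(x)+O(h)$. ∎

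**Proof of Lemma 7.** We use the Titchmarsh–Lions theorem of supports (Hörmander, 1990, Theorem 4.3.3). For compactly supported distributions $S$ and $T$, it states that the convex hull of $\operatorname{supp}(S*T)$ is the sum of the convex hulls of $\operatorname{supp}S$ and $\operatorname{supp}T$. In particular, the support of $\Gamma=D(L_\theta*K)$ has convex hull $\mathcal B_{1+\theta}$.

Suppose that a compactly supported distribution $T$ annihilates all the functions $\Gamma*\mu$ in question. Then $\Gamma(-\,\cdot)*T$ vanishes on $\{u\cdot e>1+\theta\}$. By the same theorem, $\operatorname{supp}T\subset\{u\cdot e\le0\}$, and so $T(z)=0$. The Hahn–Banach theorem in $C^\infty(\mathbb R^d)$ gives the first claim.

For the second claim take $\theta=0$. The Taylor polynomials of a given order of these functions at the point $e$ form a dense subspace of a finite-dimensional space, hence the whole space. Translate $e$ to $0$. ∎

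**Proof of Lemma 8.** After a time change, $\|g\|=1$. Let $P$ be an orthogonal projection of rank $d-k$ with $Pg=0$.

*Step 1: a capture criterion.* This is a variant of the contraction argument in QP and Qiao (2026). Suppose that $M$ is gapped on $\mathcal B(u_0,\beta)$, and that $F=\Pi(M)G$ satisfies there
$$\|\nabla F+P\|<\tfrac14,\qquad\|\Pi(M)-P\|<\tfrac14 .\tag{B.2}$$
Since $\Pi(M)F=F$, an Euler step with $\alpha\le1$ inside the ball gives $\|F(u+\alpha F(u))\|\le(1-\alpha/2)\|F(u)\|$. Along the flow, $\|F\|$ decays at rate at least $1/2$. In both cases $\|u-u_0\|+2\|F(u)\|$ does not increase. Once this quantity is below $\beta$, the path stays in the ball and converges.

*Step 2: a local trap.* Let $\psi(u)=-\frac12(1-u\cdot g)\|Pu\|^2$. Then
$$\nabla^2\psi(u)=-(1-u\cdot g)P+g(Pu)^\top+(Pu)g^\top .$$
By (2.1), the field $F_0=\Pi(\nabla^2\psi)g$ has $F_0(0)=0$ and $\nabla F_0(0)=-P$. So (B.2) holds on some $\mathcal B_\beta$. Choose $u_1$ with $F_0(u_1)\ne0$ and $\|u_1\|+2\|F_0(u_1)\|<\beta$. Its integral curve converges to an interior point $u_\infty$ of $\mathcal B_\beta$.

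Along this curve the height $s=u\cdot g$ has derivative $\|F_0\|^2>0$. Parametrize an initial arc by height, as $\gamma_s$ with $s_1\le s\le s_2$, where $s_2<u_\infty\cdot g$. Let $q_s,p_s,H_s$ be the value, gradient and Hessian of $\psi$ at $\gamma_s$.

*Step 3: steering into the trap.* The open set $\mathcal G$ of gapped matrices $M$ with $\Pi(M)g\ne0$ is connected. Indeed, the segment from $M$ to $-\Pi(M)$ lies in $\mathcal G$. The range of $\Pi(M)$ can then be rotated until it contains $g$, by turning $\Pi(M)g$ toward $g$. Finally, the $(d-k)$-dimensional subspaces containing $g$ form a connected set.

We can thus extend $H_s$ smoothly to $s<s_1$, within $\mathcal G$, so that $H_s=H$ for $s\le s_1-1$. Extend the other quantities by
$$\gamma_s'=\frac{\Pi(H_s)g}{\|\Pi(H_s)g\|^2},\qquad p_s'=H_s\gamma_s',\qquad q_s'=p_s\cdot\gamma_s' .$$
Then $\gamma_s\cdot g=s$. Put
$$T_s(u)=q_s+p_s\cdot(u-\gamma_s)+\tfrac12(u-\gamma_s)^\top H_s(u-\gamma_s),\qquad\psi_1(u)=T_{u\cdot g}(u).$$
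We have $\partial_sT_s(u)=\frac12(u-\gamma_s)^\top H_s'(u-\gamma_s)$. Hence $\psi_1(u)-T_s(u)=O(\|u-\gamma_s\|^3)$, and on $\{u\cdot g\le s_1-1\}$ the function $\psi_1$ equals a single quadratic polynomial $\psi_0$ with Hessian $H$.

Using a cutoff in $u\cdot g$, let $\psi_2$ interpolate between $\psi_1$ below height $s_1$ and $\psi$ above height $s_2$. The two functions agree to second order along the arc, so $\nabla^2\psi_2(\gamma_s)=H_s$ for all $s\le s_2$. The integral curve of $\Pi(\nabla^2\psi_2)g$ from $\gamma_{s_1-2}$ therefore follows $\gamma$ and then converges to $u_\infty$.

Move the origin to $\gamma_{s_1-2}$, and choose $R$ so that $\mathcal B_{R-1}$ contains this curve. Let $z$ be $\psi_2-\psi_0$ times a compactly supported cutoff equal to one near $\mathcal B_R$. Then $\operatorname{supp}z\subset\{u\cdot g\ge1\}$.

*Step 4: stability.* On a small ball $\mathcal B(u_\infty,\beta')$ we have $\psi_2=\psi$, so (B.2) holds there for $(M,G)$ if $\kappa$ is small. At some finite time, the unperturbed curve satisfies $\|u-u_\infty\|+2\|F_0(u)\|<\beta'/2$. The unperturbed field is smooth near the curve. By Gronwall's inequality, the perturbed curve and its Euler sequence stay arbitrarily close to it up to that time, if $\kappa$ and $\alpha_0$ are small. Step 1 completes the proof. ∎

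**Constants and two facts.** A function $z$ that works for $(H,g)$ in Lemma 8 also works for nearby pairs, with $\kappa$ halved. By (3.1) and compactness, we can fix $R,\kappa,\alpha_0$ that serve all pairs $(\nabla^2\eta(x),g_{x,v})$ with $(x,v)\in\mathcal N$. Decrease $\kappa$ so that any matrix $M$ and vector $G$ within $\kappa$ of such a pair have $M$ gapped and $\|\Pi(M)G\|\ge\kappa$.

Put $R'=R+\theta+1$, and choose $\kappa'>0$ such that, for all $(x,v)\in\mathcal N$,
$$\|w\|_{5,R'}\le2\kappa'\quad\Longrightarrow\quad\|\nabla^2D_{x,v}(L_{\tau/h}*w)\|_{1,R}\le\kappa/4 .\tag{B.3}$$
Call $y\in U$ *calm* if $\rho(y)\|W_y\|_{5,R'}\le\kappa'$. On $\Omega_n$, all points of $U(c_1r_n)$ are calm, for some $c_1>0$.

**Fact 1.** *On $\Omega_n$, let $y$ be calm, and suppose that $\tau=0$ or $\rho(y)/h\to\infty$. Then $\nabla^2\varphi(y)$ is gapped and $\|\xi^\varphi(y)\|\ge\kappa\tilde\rho(y)$.*

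*Proof.* By (4.1) and (B.3), $\nabla^2\varphi(y)$ is within $\kappa$ of $\nabla^2\eta(y)$. If $\tilde\rho(y)>0$, then $\nabla\varphi(y)/\tilde\rho(y)$ is within $o(1)$ of some $g_{y,v}$ with $(y,v)\in\mathcal N$. For $\tau=0$ this follows from $\nabla\hat\eta=-\hat J^\top\hat\xi$, because $\hat\xi$ lies in the range of $\Pi^{\hat f}=\Pi^f+o(1)$. In the other case it follows from (4.2). ∎

**Fact 2.** *For every $\kappa_1>0$ there is $a_0>0$ such that the following holds on $\Omega_n$. Let $y\in U(2\rho_0)$, and let $w=P\nabla\hat\eta(y)$ for an orthogonal projection $P$. If $\|w\|\ge\kappa_1\hat\rho(y)$ and $0<a\le a_0$, then $\hat\rho(y+aw)\le(1-a\kappa_1^2/2)\,\hat\rho(y)$.*

*Proof.* Since $J$ is Lipschitz and $\hat J-J=o(1)$,
$$\hat\xi(y+aw)=\hat\xi(y)+a\hat J(y)w+a\,(O(a)+o(1))\,\|w\| .$$
Also $\hat\xi(y)^\top\hat J(y)w=-\|w\|^2$. Squaring gives $\hat\rho(y+aw)^2\le\hat\rho(y)^2-a\|w\|^2$. ∎

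For the flow, $d\hat\rho^2/dt=-2\|w\|^2$. In either case, a run from $U(\rho_0)$ along which $\|w\|\ge\kappa_1\hat\rho$ stays in $U(2\rho_0)$. Unless it ends, it has length $O(\hat\rho(y_0))$ and converges to a point of $\hat{\mathcal R}$.

**Proof of Theorem 1.** By (A2), $\max(\rho,\lambda^f_{k+1})$ has a positive minimum on $Q\setminus U$. So, on $\Omega_n$ and for $\epsilon$ below a constant,
$$\hat S_\epsilon=\{x\in U:\hat\rho(x)\le\sqrt{2\epsilon}\}\subset U(\rho_0).$$
Part (i) follows from Facts 1 and 2, since $U(c_1r_n)$ consists of calm points. Part (iii) follows from Fact 2 with $P=I$, since $\|\nabla\hat\eta\|\ge c\hat\rho$ on $U$ by (3.1) and Lemma 6.

For (ii), we have $I_*>0$ by (3.1) and the bound $\|\nabla^4(K*\mu)(0)\|\le C\|\mu\|_2$. At a point $p$ as in (A4), Lemma 7 allows the matrix in the definition of $I_*$ to be arbitrary, so $I_*<\infty$.

Now let $r_n\to0$. Put $N_n=r_n^{d-k}h^{-d}$ and
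$$t_n=\sqrt{2\epsilon_n^*}=\frac{\sqrt{I_*}}{\sigma\sqrt{2\log N_n}} .$$
Since $h^{-k}\le N_n\le h^{-d}$, we have $\log N_n\asymp\log n$ and $t_n\asymp r_n$. Fix $\gamma\in(0,1)$.

*No spurious fixed point below the threshold.* On symmetric 4-tensors define
$$\|T\|_K=\min\{\|\mu\|_2:\ \nabla^4(K*\mu)(0)=T\}.$$
This is a norm by Lemma 7. A linear functional $\ell$ has dual norm $\|\ell(\nabla^4K)\|_2$. If this equals one, then $\operatorname{Var}\ell(\nabla^4W(x))=(1+o(1))f(x)\sigma^2$.

Apply (B.1) to a sufficiently fine finite net of such functionals, at the points of an $(h/\log n)$-net of $U(2t_n)$. There are $O(N_n\log^dn)$ such points. On $\Omega_n$, the tensor $\nabla^4W$ varies by $o(1/r_n)$ over one mesh. Hence, with probability tending to one,
$$\|\nabla^4W(x)\|_K\le(1+\gamma)\,\sigma\sqrt{2f(x)\log N_n}=(1+\gamma)\sqrt{I_*f(x)}\,/\,t_n\quad\text{on }U(2t_n).$$

Let $\mathcal C$ be the compact set of pairs $(\nabla^2\eta(p)+\nabla^2D_{p,v}w(0),\,g_{p,v})$, where $(p,v)\in\mathcal N_0$ and $\|\nabla^4w(0)\|_K\le(1-\gamma^2)\sqrt{I_*f(p)}$. By the definition of $I_*$, we have $\omega>0$ on $\mathcal C$. By lower semicontinuity, $\omega\ge\kappa_1>0$ on a neighborhood of $\mathcal C$.

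Let $x\in U$ with $0<\hat\rho(x)\le(1-\gamma)t_n$. In (4.1) we may replace $\xi(x)$ by $\Pi^f(x)\hat\xi(x)$, at a cost of $o(h/r_n)$. Taking $w=\hat\rho(x)W_x$ shows that $(\nabla^2\hat\eta(x),\nabla\hat\eta(x)/\hat\rho(x))$ is within $o(1)$ of $\mathcal C$, uniformly in $x$. Thus $\|\xi^{\hat\eta}(x)\|\ge\kappa_1\hat\rho(x)$. This gives $\hat\epsilon_n\ge(1-\gamma)^2\epsilon_n^*$. Since $\gamma$ is arbitrary, Fact 2 gives the statement about runs.

*A spurious fixed point just above the threshold.* Choose $(p,v,\mu)$ admissible for $I_*$, with $\|\mu\|_2^2<(1+\gamma)I_*f(p)$. Then $D_{p,v}\ne0$ by (3.1). Put
$$g=g_{p,v},\qquad z=D_{p,v}(K*\mu),\qquad M(u)=\nabla^2\eta(p)+\nabla^2z(u).$$
Let $P$ be a choice of trailing projection of $M(0)$ with $Pg=0$.

We first make this zero stable. Add to the cubic Taylor polynomial of $z$ the terms
$$-\tfrac12\beta_1\|Pu\|^2+\tfrac12\beta_2(g\cdot u)\|Pu\|^2,$$
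with $\beta_1,\beta_2>0$ small. By Lemma 7, the map from $\mu$ to this Taylor polynomial has a linear right inverse with values in $C_c^\infty$. So the new polynomial is attained by some $\mu\in C_c^\infty$ that still obeys the strict bound on $\|\mu\|_2^2$. We keep the same notation. Now $M(0)$ is gapped and $\Pi(M(0))=P$.

The map $F(u)=P\,\Pi(M(u))g$, from the range of $P$ to itself, vanishes at $0$. By (2.1), in an eigenbasis of $M(0)$, the second added term contributes to $\nabla F(0)$ the diagonal matrix with entries
$$\beta_2\sum_{i\le k}\frac{g_i^2}{\lambda_j-\lambda_i}\ne0,\qquad j>k .$$
Thus $\nabla F(0)$ is invertible for all but finitely many $\beta_2$, and we choose such a value.

By Brouwer degree, the zero of $F$ persists under uniformly small perturbations. Also $P$ is injective on the range of every nearby projection. Hence there is $\kappa_2>0$ such that $\Pi(\tilde M)\tilde G$ has a zero in $\mathcal B_1$, at which $\tilde M$ is gapped, whenever $\tilde M$ and $\tilde G$ are continuous and within $\kappa_2$ of $M$ and $g$ on $\mathcal B_1$.

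Put $t=(1+\gamma)t_n$, and let $\beta\in(0,\gamma)$ be small. The map $\Pi^f(p)\xi$ is a submersion near $p$ onto the range of $\Pi^f(p)$, and $\|\xi(x)-\Pi^f(p)\xi(x)\|\le C\|x-p\|\rho(x)$. So the set
$$\{x:\ \|x-p\|\le\beta,\ \|\xi(x)/t-v\|\le\beta\}$$
has volume at least $ct^{d-k}$. It therefore contains $cN_n$ points at mutual distance at least $5h$.

For these points, the events $E_x=\{\|tW_x-K*\mu\|_{5,1}\le\beta\}$ are independent. Since $t\sigma\to0$, Lemma 5(iii) gives $\mathbb P(E_x)\ge N_n^{-1/(1+\gamma/2)}$ if $\beta$ is small. So, with probability tending to one, some $E_x$ occurs.

On $E_x\cap\Omega_n$, equations (4.1) and (4.2) show that $\nabla^2\hat\eta(x+h\,\cdot)$ and $\nabla\hat\eta(x+h\,\cdot)/t$ are within $\kappa_2$ of $M$ and $g$, again if $\beta$ is small. This yields a zero $y\in\mathcal B(x,h)$ of $\xi^{\hat\eta}$ with $0<\hat\rho(y)\le(1+\gamma)t$. Hence $\hat\epsilon_n\le(1+\gamma)^4\epsilon_n^*$. ∎

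**Proof of Proposition 9.** We reveal the data level by level. At each level that the run reaches in good conditions, the unrevealed data form a trap with probability at least $e^{-C/(r\sigma)^2}$. A long piece of the run must pass many such levels.

*Step 1: monotonicity.* Work on $\Omega_n$. On $U(5r)$, Lemma 6 gives $\|\nabla\varphi\|\le Cr$ and $a\|\nabla^2\varphi\|\le C(h/r+h/r_n)\to0$. For small $c_0$, a step from $y\in U(4r)$ is therefore shorter than $h$ and changes $\rho$ by less than $h$. By Taylor's formula,
$$\tilde\rho\big(y+a\xi^\varphi(y)\big)^2\le\tilde\rho(y)^2-a\|\xi^\varphi(y)\|^2 .$$
For the flow, $d\tilde\rho^2/dt=-2\|\xi^\varphi\|^2$.

Fix $C_1$ with $|\tilde\rho-\rho|\le C_1h$ on $U$. After any visit to $U(3r)$, the run stays in $U(4r)$ and $\tilde\rho$ does not increase. Where Fact 1 applies,
$$\tilde\rho\text{ decreases by at least }\kappa/2\text{ times the length traveled.}\tag{B.4}$$

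*Step 2: levels.* For integers $j$ with $0\le jh\le3r$, let
$$O_j=\{y\in U:\ \rho<jh\text{ on }\mathcal B(y,h+\tau)\}.$$
Let $\mathcal F_j$ be generated by the points outside $O_j$, and put $W^{(j)}=W^{O_j^c}$. Then $\mathcal F_j$ grows as $j$ decreases, and $W^{(0)}=W$.

Let $Y_j$ be the first point of the run in $U(jh)$. Points in $O_j$ do not affect the run before it gets there, so $Y_j$ is $\mathcal F_j$-measurable. For $r/3\le jh\le3r$, let $A_j\in\mathcal F_j$ be the event that $Y_j$ exists and
$$\rho(Y_j)>(j-1)h,\qquad\|\zeta(Y_j)\|\ge\delta/2,\qquad\rho(Y_j)\,\|W^{(j)}_{Y_j}\|_{5,R'}\le\kappa' .$$

*Step 3: few of the $A_j$ occur.* Consider $(y_0,v_0)\in\mathcal N$ with $\|\zeta(y_0)\|\ge\delta/2$. Let $z$ be given by Lemma 8 for $(H,g)=(\nabla^2\eta(y_0),g_{y_0,v_0})$. By Lemma 7 there are $\mu\in C_c^\infty$ and $\beta>0$ such that, for all $(y,v)\in\mathcal N$ near $(y_0,v_0)$,
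$$\|\nabla^2\eta(y)+\nabla^2D_{y,v}(L_\theta*K*\mu)-H-\nabla^2z\|_{1,R}\le\kappa/2,\qquad\|g_{y,v}-g\|\le\kappa/2,\tag{B.5}$$
$$u\cdot g_{y,v}\ge(1+\theta+\beta)\|g_{y,v}\|\quad\text{for }u\in\operatorname{supp}\mu .\tag{B.6}$$
By compactness, finitely many such choices cover all pairs with $\|\zeta(y)\|\ge\delta/2$.

On $A_j$, put $t=\rho(Y_j)\in[r/4,3r]$ and $v=\xi(Y_j)/t$. Take the first choice that covers $(Y_j,v)$, and define
$$E_j=A_j\cap\big\{\|tW^{O_j}_{Y_j}-K*\mu\|_{5,R'}\le\kappa'\big\}.$$
For bounded $u$ we have $\rho(Y_j+hu)=t-h\,u\cdot g_{Y_j,v}+O(h^2/r)$. So (B.6) gives $Y_j+h\operatorname{supp}\mu\subset O_j$. The points in $O_j$ are independent of $\mathcal F_j$. For $c_0$ small, independently of $\delta$, Lemma 5(iii) yields
$$\mathbb P(E_j\mid\mathcal F_j)\ge q:=e^{-C/(r\sigma)^2}\quad\text{on }A_j .$$

Now work on $E_j\cap\Omega_n$, where $\|tW_{Y_j}-K*\mu\|_{5,R'}\le2\kappa'$. Put
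$$M(u)=\nabla^2\varphi(Y_j+hu),\qquad G(u)=\nabla\varphi(Y_j+hu)/t .$$
By (4.1), (B.3) and (B.5), $M$ satisfies the hypothesis of Lemma 8. So does $G$, by (4.2), (B.5) and $\nabla G=hM/t\to0$. In the variable $u$, the run follows $\Pi(M)G$ with step $at/h\le3c_0$, and we may assume $3c_0\le\alpha_0$. It therefore stays in $\mathcal B(Y_j,Rh)$ forever.

Since $\rho$ is Lipschitz, there is an integer $C_2$ such that $\rho>(j-C_2)h$ on $\mathcal B(Y_j,(R'+1)h)$ whenever $A_j$ occurs. Consequently $E_j\in\mathcal F_{j-C_2}$, and on $E_j\cap\Omega_n$ no $A_{j'}$ with $j'\le j-C_2$ occurs.

Go through one residue class of $j$ modulo $C_2$ in decreasing order. On $\Omega_n$, if $i+1$ of its events $A_j$ occur, then $E_j$ fails at the first $i$ of them. By successive conditioning, this has probability at most $(1-q)^i$. Hence
$$\mathbb P\big(\Omega_n\cap\{\text{at least }C_2(i+1)\text{ of the }A_j\text{ occur}\}\big)\le C_2e^{-qi}.\tag{B.7}$$

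*Step 4: quiet cubes.* Fix $\Lambda\ge2$ with $\kappa\Lambda/2\ge2C_1+1$, and tile space by cubes of side $\Lambda h$. Call a cube meeting $U(2r)$ *quiet* if $3r\|W_y^{(j)}\|_{5,R'}\le\kappa'$ for all $j$ and all $y$ within $2\Lambda h$ of it. All other cubes count as quiet.

Quietness depends only on the points within distance $Ch$ of the cube. Apart from boundedly many $j$, the set $O_j$ either contains this neighborhood or misses it. By Lemma 5(ii), a cube therefore fails to be quiet with probability at most $C(r\sigma)^2\le Cc_0^2$.

A *chain* is a sequence of distinct cubes, each touching the next. At most $3^{dm'}$ chains of length $m'$ start at a cube meeting $\mathcal B(x',h)$. Any $m'/2$ cubes include $m'/C$ whose states are independent. For $c_0$ small, again independently of $\delta$,
$$\mathbb P(\text{some such chain has fewer than }m'/2\text{ quiet cubes})\le(2\cdot3^d)^{m'}(Cc_0^2)^{m'/C}\le e^{-m'}.\tag{B.8}$$

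*Step 5: a long piece produces many $A_j$.* On $\Omega_n$, suppose that the run visits a quiet cube at $y\in\mathcal S(r,\delta)$. All points of $\mathcal B(y,2\Lambda h)$ are calm. By Fact 1 and (B.4), the run leaves $\mathcal B(y,\Lambda h)$, and meanwhile $\tilde\rho$ drops by at least $(2C_1+1)h$.

Let $j$ be the largest integer with $jh<\tilde\rho(y)-C_1h$. By the monotonicity in Step 1, the run has not visited $U(jh)$ up to $y$. It has done so by the time it leaves the ball. Thus $Y_j\in\mathcal B(y,2\Lambda h)$. Since one step changes $\rho$ by less than $h$, and the cube is quiet, $A_j$ occurs. Each $j$ arises in this way from boundedly many cubes.

A piece as in the proposition meets every cube of some chain of length $m'=\lfloor cm\rfloor$ that starts at a cube meeting $\mathcal B(x',h)$. Outside the event in (B.8), at least $m'/C$ of the $A_j$ then occur. Together with (B.7), this bounds the probability by $Ce^{-cqm}+\mathbb P(\Omega_n^c)$. Since $r\sigma\le1$, the factor $c$ can be absorbed into $q$. ∎

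**Proof of Theorem 2.** Let $r=C'r_n$, so that $(r\sigma)^2=C'^2/\log n$ and $r/h\ge n^{\gamma/3}$. Let $C$ be the constant of Proposition 9 for $\delta/2$. Choose $C'$ so large that
$$e^{-C/(r\sigma)^2}=n^{-C/C'^2}\ge n^{-\gamma/6}.$$
Let $a\le c_0h/r$ and $x\notin U(2r)$. Work on $\Omega_n$, and suppose that the run from $x$ converges to $y_\infty\in\hat{\mathcal R}_\delta$.

The run enters $U(3r/2)$ and afterwards stays in $U(2r)$. A step from any $y\in Q$ has length at most $Ca\hat\rho(y)$, and $a\to0$. So the entry point has $\rho\ge5r/4$.

We claim that the rest of the run has diameter $O(r)$. Apply (B.8) with $m'=\lceil C''r/h\rceil$, for all $x'$ in an $h$-net of $Q$. Except with probability $Ch^{-d}e^{-m'}$, every chain of length $m'$ starting in $Q$ has at least $m'/2$ quiet cubes. If the rest of the run met all cubes of such a chain, it would travel a length of at least $cm'h$ through calm points. Since $\tau=0$, (B.4) holds at all of them, and $\hat\rho$ would drop by at least $c\kappa C''r/2$. This is impossible for large $C''$, which proves the claim.

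It follows that $\|\zeta\|\ge\delta/2$ along the rest of the run. The piece from the entry point to the first point in $U(r)$ thus lies in $\mathcal S(r,\delta/2)$ and has diameter at least $cr$. By Proposition 9, summed over the net, the probability of such a piece is smaller than any power of $n$. This proves (i).

For the upper bound in (ii), condition on $X_i=x$, and treat $x$ as the additional point allowed in Section 4.1. By (i) and a union bound, with the required probability no data point at distance at least $Cr_n$ from $\mathcal R$ is carried to $\hat{\mathcal R}_\delta$.

For the lower bound, fix a small ball centered on $\mathcal R$ on which $\min\|\nabla f\|>\delta$. By Facts 1 and 2, the runs from its points within $cr_n$ of $\mathcal R$ have length $O(r_n)$ and converge to points of $\hat{\mathcal R}_\delta$.

In both cases the relevant neighborhood of $\mathcal R$ has probability of order $r_n^{d-k}$. Since $nr_n^{d-k}/\log n\to\infty$, Chernoff's bound completes the proof. ∎

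**Proof of Theorem 3.** Here $\sigma$ is bounded. Choose $c\le c_0$ with $c\sigma\le c_0$ for all large $n$. Put $r=\rho(x)$ and $\delta=\|\zeta(x)\|/2$. Then $a\le h\le c_0h/r$, and a fixed ball around $x$ lies in $\mathcal S(r,\delta)$.

Let $C$ be as in Proposition 9. Put $C_x=C/r^2$ and $m=s\exp(C_xnh^{d+8})$, with $s\ge1$ fixed. Since $m=n^{o(1)}$, we have $mh\to0$. On $\Omega_n$, if the run leaves $\mathcal B(x,mh)$, then its initial piece is of the kind considered in Proposition 9, with $x'=x$. This has probability at most $Ce^{-s}+o(1)$. ∎

**Proof of Proposition 4.** On $\Omega_n$, if all iterates are calm, the run converges to a point of $\hat{\mathcal R}$ by Facts 1 and 2. Otherwise let $y_j$ be the first iterate that is not calm. Then $\rho(y_j)>c_1r_n$, and each earlier step has multiplied $\hat\rho$ by at most $1-a\kappa^2/2$. Since $ar_n/h\to\infty$, it follows that
$$y_j\in U,\qquad\rho(y_j)\le2(1-a\kappa^2/2)^j\rho(x),\qquad\min_{i<j}\|y_j-y_i\|>(R'+3)h .\tag{B.9}$$

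Reveal the points in the balls $\mathcal B(y_i,2h)$, $i<j$, one ball at a time. They determine $y_j$ and whether (B.9) holds. Conditionally on them, the remaining points still form a Poisson process. Under (B.9), the calmness of $y_j$ depends only on these remaining points.

By Lemma 5(ii), the probability that (B.9) holds and $y_j$ is not calm is therefore at most $C(1-a\kappa^2/2)^{2j}\rho(x)^2\sigma^2$. Summing over $j$ gives the bound. ∎
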